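# An Optimal Bicriteria Approximation for the Probability of Victory in Election Control

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who seeds a message in a social network wants to maximize the probability that an election flips. Wilder and Vorobeychik showed that this objective has no multiplicative approximation. They gave a bicriteria guarantee, in which the benchmark attacker must swing a multiple of the necessary votes. That guarantee has an additive loss, so for any fixed multiple it is vacuous when victory is unlikely.

We remove the additive loss in the independent cascade model. Suppose that, in a two-candidate election, some $k$ seeds swing $C$ times the necessary votes with probability $p$. In randomized time polynomial in the input size and $1/p$, we find $k$ seeds that win with probability $p/7$ if $C=9$, and with probability $(1-1/e)p$ if $C=1000$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the ratio $1-1/e$ cannot be improved for any constant $C$. More precisely, for each $p\in(0,1)$ the best achievable probability tends to $1-(1-p)^{1-1/e}$ as $C$ grows. With $C$ doubled, the algorithms apply to constructive and destructive control under every scoring rule, with any number of candidates.

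## 1 Introduction

Wilder and Vorobeychik [21] introduced election control through social influence. An attacker chooses $k$ voters, a message spreads from them, and each voter who receives it moves a target candidate by one position. The expected margin of victory has constant-factor approximations. However, an attacker who wants to change the winner cares about the *probability of victory* (POV), which is not submodular.

Suppose that $\Delta$ voters must be converted. Let $OPT(x)$ be the largest probability with which $k$ seeds convert at least $x$ voters. It is NP-hard to approximate $OPT(\Delta)$ within any factor [21]. For two candidates and any *slack* $C>1$, the bicriteria algorithm of [21] wins with probability at least

$$\frac{(1-1/e)\,OPT(C\Delta)-1/C}{1-1/C}.\tag{1}$$

This bound is vacuous when $OPT(C\Delta)\le 1/C$. It never exceeds $1-1/e$, even when the benchmark is certain of a landslide. It therefore leaves open whether any constant slack makes POV approximable, and how much of the optimal probability an efficient attacker can recover.

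We answer both questions. The answer cannot come from submodularity alone, since we give evidence that it is false when edges are correlated. It rests on a property of independent cascades: a rare landslide is either the work of one seed, or a coincidence of several smaller successes that are each far more likely.

**Summary of main results:** All algorithms are for the independent cascade model on arbitrary directed networks. They are randomized and run in time polynomial in the input size and $1/p$. The first four items concern two candidates and assume $OPT(C\Delta)\ge p$.

- With $k$ seeds, we win with probability at least $p/7$ for $C=9$, and at least $(1-1/e)p$ for $C=1000$ (Theorem 10).
- For $C=O(\epsilon^{-2}\log(1/\epsilon))$, we win with probability at least $1-(1-p)^{1-1/e-\epsilon}$. Here the time is also polynomial in $1/(1-p)$ and $1/\epsilon$ (Theorem 11).
- For every fixed $p\in(0,1)$ and $C$, improving the exponent $1-1/e$ is NP-hard. Hence the ratio $1-1/e$ is optimal too (Theorem 1).
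- Under randomized Gap-ETH, no constant ratio is possible for $C<e/(e-1)$, even with any constant multiple of the budget (Theorem 2). With correlated edges, achieving a constant ratio at any constant slack is NP-hard under the Small-Set Expansion Hypothesis (Theorem 3).
- With twice the slack, the algorithms extend to constructive and destructive control under every scoring rule, with any number of candidates (Theorem 12). A constant ratio at constant slack is also possible whenever success is a monotone function of a fixed number of vote thresholds (Theorem 13).

## 2 Related work

The closest work is [21], whose model and benchmark we use. Later papers treat scoring rules [9], multi-winner elections [1], and richer messages and network modifications [7]. Their approximation guarantees concern expected outcomes. We know of no published improvement of (1).

In influence maximization [16], Zhang et al. [22] minimize the number of seeds needed to reach a threshold with a given probability. Their guarantee has an additive error that depends on the concentration of the cascade size. Maehara [17] proves hardness for risk-averse submodular maximization, and Ohsaka and Yoshida [19] obtain additive guarantees for portfolios of seed sets. Our guarantees are multiplicative, use one seed set, and assume no concentration.

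Several tools are borrowed. Lemma 4 adapts the stopping-time argument of Hoffmann-Jørgensen [15]. Lemma 6 combines ideas from the four functions theorem [2] and the BK inequality [6]. Gladkov [12] proves related inequalities by induction on decision trees. The increasing weights in Lemma 7 follow the distorted greedy method [11, 14]. Lemma 9 is a direct consequence of the van den Berg–Kahn inequality [5, 4].

## 3 Problem formulation

The voters are the $n$ nodes of a directed graph $G=(V,E)$. Each ranks the candidates $c_*,c_1,\dots,c_\ell$. The attacker may seed any $k$ voters. An influenced voter moves $c_*$ up one position in constructive control, and down one position in destructive control.

**Social influence:** Each edge is *live* independently with its own probability. A *scenario* $y\subseteq E$ is the set of live edges, and $R(S,y)$ is the set of nodes reachable from $S$ in $y$. Given weights $w_v\ge0$, write $w(A)=\sum_{v\in A}w_v$ and $f(S,y)=w(R(S,y))$. We omit $y$ when it is the random scenario. We use Harris's inequality [13]: increasing events of the scenario are positively correlated.

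**Objective:** With two candidates, $w_v=1$ for supporters of $c_1$ and $w_v=0$ otherwise. Then $c_*$ wins exactly when $f(S,y)\ge\Delta$, where $\Delta>0$ is determined by the initial vote. Define

$$\mathrm{POV}(S)=\Pr[f(S)\ge\Delta],\qquad OPT(x)=\max_{|S|\le k}\Pr[f(S)\ge x].$$

The algorithms of Section 4 work for arbitrary nonnegative weights. Throughout, $\rho=1-1/e$.

**Computation:** Our algorithms receive a target $p$, and their guarantees apply whenever $OPT(C\Delta)\ge p$. If the optimum is unknown, one can try $p=(1-\gamma)^i$ down to a floor $p_0$ and keep the best output. This loses a factor $1-O(\gamma)$ whenever $OPT(C\Delta)\ge p_0$.

Expectations are estimated from fresh samples. By Hoeffding's inequality, we may assume that all estimates are accurate, except with probability $2^{-n}$. A greedy step whose estimates have error $\xi/(2k)$ loses at most $\xi/k$. The total loss in each greedy analysis below is then at most $\xi$.

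## 4 Elections with two candidates

### 4.1 Hardness

We begin with three limits on what can be achieved. Their proofs are in the appendix.

**Theorem 1.** *Fix $p\in(0,1)$, $\epsilon>0$ and $C\ge1$. It is NP-hard to distinguish two-candidate instances with $OPT(C\Delta)\ge p$ from those with $OPT(\Delta)\le1-(1-p)^{\rho+\epsilon}$.*

The POV of a proposed solution can be estimated by sampling. Taking $p$ small therefore shows that no constant slack permits a ratio above $\rho$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

For expected influence, a constant multiple of the budget brings the ratio arbitrarily close to one. For POV, extra budget cannot replace slack.

**Theorem 2.** *Assume randomized Gap-ETH, and fix $1\le C<e/(e-1)$, $B\ge1$ and $c>0$. No algorithm running in time polynomial in the input size and $1/p$ finds $Bk$ seeds with $\mathrm{POV}\ge cp$ whenever $OPT(C\Delta)\ge p$. Here $OPT$ still refers to $k$ seeds.*

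Bound (1) holds for every distribution over scenarios. A multiplicative guarantee is unlikely to be that general.

**Theorem 3.** *Assume the Small-Set Expansion Hypothesis, and let the scenario be drawn uniformly from an explicit list. For all $C\ge1$ and $c>0$ there is $p>0$ such that it is NP-hard to distinguish $OPT(C\Delta)\ge p$ from $OPT(\Delta)<cp$.*

### 4.2 Three greedy algorithms

Call a node $v$ *decisive* in $y$ if $f(\{v\},y)\ge\Delta$. Let $J(S)$ be the probability that $S$ contains a decisive node, so $\mathrm{POV}(S)\ge J(S)$. Also define

$$h(A)=\min\Big\{\frac{w(A)}{4\Delta},1\Big\},\qquad \Lambda(\theta,S)=\ln\mathbb E\,e^{\theta h(R(S))},\qquad L_\lambda(S)=-\ln\mathbb E\,e^{-\lambda f(S)}.$$

> **Algorithm 1.** Each routine starts from $S_0=\emptyset$. For $i=1,\dots,k$, it sets $S_i=S_{i-1}\cup\{v\}$, choosing $v\in V$ to maximize the stated objective.
>
> - **Decisive** maximizes $J(S_i)$.
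> - **Annealed**$(\theta)$ maximizes $\Lambda(\theta_i,S_i)$, where $\theta_i=(1-1/k)^{k-i}\theta$.
> - **Cautious**$(\lambda,\tau)$ maximizes $\min\{L_\lambda(S_i),\tau\}$.

The first two routines handle unlikely victories, and the third handles likely ones. We first show that a landslide without a decisive seed requires several separate successes.

**Lemma 4.** *For every seed set $T$ and integer $r\ge1$,*

$$\Pr\big[f(T)\ge(5r-1)\Delta\text{ and no node of }T\text{ is decisive}\big]\le\Pr[f(T)\ge4\Delta]^r.$$

*Proof.* Activate the seeds one at a time, letting each cascade finish. Group them into rounds, ending a round as soon as it has added weight at least $4\Delta$. If no seed is decisive, each completed round adds less than $5\Delta$. The event on the left therefore forces $r$ rounds to be completed.

At the start of a round, let $A$ be the active set. Only edges with tails in $A$ have been examined, and no live edge leaves $A$. Every further node is reached by a path that avoids $A$, and hence uses unexamined edges. Given the history, the weight still to be added is thus stochastically dominated by $f(T)$. Each round is completed with conditional probability at most $\Pr[f(T)\ge4\Delta]$. ∎

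The function $J$ is a coverage function, so greedy selection achieves the ratio $\rho$. Independence gives slightly more. This surplus will pay for the landslides that have no decisive seed.

**Lemma 5.** *If $J(T)\ge j>0$ for some $|T|\le k$, then Decisive returns $S$ with $J(S)\ge\rho j+j^3/500$, in time polynomial in the input size and $1/j$.*

*Proof.* We prove the bound $\rho j+j^3/441$ for exact evaluations. The difference absorbs the sampling error. The bound increases with $j$, so assume $j=J(T)$. If some node has $J(\{v\})>2j/3$, the first greedy step suffices.

Otherwise some $T'\subset T$ has $J(T')\in[j/3,2j/3]$. Indeed, take a single node in this range if there is one, and otherwise add nodes until $J$ first reaches $j/3$. Let $N$ be the number of decisive nodes in $T$. Since $J(T\setminus T')\ge j-J(T')$, Harris's inequality gives

$$\Pr[N\ge2]\ge J(T')J(T\setminus T')\ge b,\qquad\text{where } b=2j^2/9.$$

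Write $J_i=J(S_i)$. Summing the marginal gains of the nodes of $T$ gives

$$k(J_{i+1}-J_i)\ge\mathbb E\big[N\cdot\mathbf 1\{S_i\text{ has no decisive node}\}\big]\ge(j-J_i)+(b-J_i)_+.$$

Hence $a_i=J_i-j\big(1-(1-1/k)^i\big)$ satisfies $a_0=0$ and

$$a_{i+1}\ge(1-1/k)a_i+(b-J_i)_+/k.$$

Let $m=\lfloor kb/(4j)\rfloor<k$, and recall that $(1-1/k)^{k-1}\ge1/e$.

If $J_m\ge b/2$, then $m\ge1$ and $a_m\ge b/2-jm/k\ge b/4$. Thus $a_k\ge b/(4e)$. If $J_m<b/2$, each of the first $m+1$ steps contributes at least $b/(2k)$. Thus $a_k\ge(m+1)b/(2ek)\ge b^2/(8ej)$.

In both cases $a_k\ge b^2/(8ej)\ge j^3/441$. ∎

When the seeds must cooperate, we use $\Lambda$, which rewards rare large cascades. It is not submodular. There is a further obstacle: conditioning on the current cascade reveals dead edges, which may be the very edges that the optimal seeds need. The next inequality avoids this conditioning.

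A *sequential assignment* examines all edges of a scenario $z$, one at a time. Before each examination it chooses the next edge and an *owner* in $\{1,\dots,k\}$, using only the states already seen. Let $z_i$ be the set of live edges of $z$ owned by $i$.

**Lemma 6.** *Fix a sequential assignment. Let $F_1,\dots,F_k,\Phi,\Psi$ be positive functions on scenarios such that*

$$\prod_{i=1}^kF_i(y\cup z_i)\ge\Phi(y)^k\,\Psi(z)\qquad\text{for all }y,z\subseteq E.$$

*Then $\prod_i\mathbb EF_i\ge(\mathbb E\Phi)^k\,\mathbb E\Psi$.*

*Proof.* We use induction on $|E|$, the empty case being immediate. Let $e$ be the first edge examined, and suppose that its owner is $1$. A superscript $a\in\{0,1\}$ denotes the expectation with the state of $e$ fixed to $a$.

Fix the state of $e$ to be $a$ in $y$ and $b$ in $z$. What remains is a sequential assignment of the other edges. By induction,

$$F_1^{a\vee b}\ge K^a\Psi^b,\qquad\text{where }K^a=\frac{(\Phi^a)^k}{\prod_{i>1}F_i^a}.\tag{2}$$

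Regard $K$ as a function of the state of $e$. We claim that $\mathbb EF_1\ge\mathbb EK\cdot\mathbb E\Psi$. There are three cases.

- If $\Psi^0\ge\Psi^1$, average (2) over $a$ with $b=0$.
- If $K^0\ge K^1$, average (2) over $b$ with $a=0$.
- Otherwise both functions increase, so they are positively correlated. Average (2) with $a=b$.

This proves the claim. Finally, $\Phi^a=(K^a\prod_{i>1}F_i^a)^{1/k}$, so Hölder's inequality gives $(\mathbb E\Phi)^k\le\mathbb EK\prod_{i>1}\mathbb EF_i$. Multiply by $\mathbb E\Psi$ and apply the claim. ∎

**Lemma 7.** *If $OPT(4\Delta)\ge x>0$, then Annealed with $\theta=\frac83\ln\frac2x$ returns $S$ with $\mathrm{POV}(S)\ge x^2/5$, in time polynomial in the input size and $1/x$.*

*Proof.* Let $T=\{t_1,\dots,t_k\}$ attain $OPT(4\Delta)$. In a scenario $z$, define the *layers*

$$P_i=R(\{t_1,\dots,t_i\},z)\setminus R(\{t_1,\dots,t_{i-1}\},z).$$

Run the cascades of $t_1,\dots,t_k$ in order, giving owner $i$ the edges whose tails lie in $P_i$. Give all remaining edges to owner $k$. This is a sequential assignment. A live path from $t_i$ to a node of $P_i$ stays inside $P_i$, so $P_i\subseteq R(\{t_i\},z_i)$.

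Fix a seed set $S$ and a second scenario $y$, and put $A=R(S,y)$. Then $R(S\cup\{t_i\},y\cup z_i)\supseteq A\cup P_i$. Since $h$ is monotone and submodular,

$$\sum_ih\big(R(S\cup\{t_i\},y\cup z_i)\big)\ge\sum_ih(A\cup P_i)\ge(k-1)h(A)+h(R(T,z)).$$

Multiply by any $\vartheta\ge0$, exponentiate, and apply Lemma 6. This yields

$$\frac1k\sum_i\Lambda(\vartheta,S\cup\{t_i\})\ge\Lambda\big((1-1/k)\vartheta,S\big)+\frac1k\Lambda(\vartheta,T).$$

We have $\Lambda(\vartheta,T)\ge\vartheta+\ln x$. The greedy choice therefore satisfies

$$\Lambda(\theta_i,S_i)\ge\Lambda(\theta_{i-1},S_{i-1})+(\theta_i+\ln x)/k.$$

Also $\Lambda(\theta_0,\emptyset)=0$ and $\sum_{i=1}^k\theta_i/k\ge\rho\theta\ge5\theta/8$. Summing over $i$, with total sampling error at most $0.1$, gives

$$0.9\,x\,e^{5\theta/8}\le\mathbb E\,e^{\theta h(R(S_k))}\le e^{\theta/4}+e^\theta\,\mathrm{POV}(S_k).$$

Since $e^{-3\theta/8}=x/2$, we get $\mathrm{POV}(S_k)\ge0.45x^2-0.25x^2=x^2/5$. All sampled variables lie in $[1,(2/x)^{8/3}]$, which gives the time bound. ∎

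Lemma 7 squares the probability, while Lemma 4 takes its $r$th root. Combining them removes the additive loss.

**Proposition 8.** *Suppose $OPT((5r-1)\Delta)\ge p$, and let $0<\sigma<p$ and $\xi>0$. In time polynomial in the input size, $1/\sigma$, $1/(p-\sigma)$ and $1/\xi$, we can find $|S|\le k$ with*

$$\mathrm{POV}(S)\ge\min\Big\{\rho(p-\sigma)+\frac{(p-\sigma)^3}{500},\ \frac{\sigma^{2/r}}5\Big\}-\xi.$$

*Proof.* Let $T$ attain the optimum. If $J(T)\ge p-\sigma$, Lemma 5 applies. Otherwise Lemma 4 gives $\Pr[f(T)\ge4\Delta]\ge\sigma^{1/r}$, and Lemma 7 applies. Run both routines and keep the output with the larger estimated POV. ∎

For larger $p$ we bound the probability of losing instead.

**Lemma 9.** *Let $\lambda,\tau,\xi>0$, and suppose $L_\lambda(T)\ge\tau$ for some $|T|\le k$. In time polynomial in the input size, $e^\tau$ and $1/\xi$, Cautious returns $S$ with*

$$1-\mathrm{POV}(S)\le\exp(\lambda\Delta-\rho\tau+\xi).$$

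*Proof.* Add a node $s$, and an edge from each voter $v$ to $s$ that is live with probability $1-e^{-\lambda w_v}$. The probability that $S$ fails to reach $s$ is $Q(S)=\mathbb Ee^{-\lambda f(S)}$. The directed van den Berg–Kahn inequality [4, Theorem 3.1 and (17)], applied with the edges reversed, states that

$$Q(X)Q(Y)\le Q(X\cup Y)Q(X\cap Y)\qquad\text{for all }X,Y\subseteq V.$$

Thus $L_\lambda=-\ln Q$ is monotone and submodular, and so is $\min\{L_\lambda,\tau\}$. The latter is an $e^\tau$-Lipschitz function of $Q$, so it can be estimated in the stated time. Greedy selection gives $L_\lambda(S)\ge\rho\tau-\xi$. Markov's inequality gives $\Pr[f(S)<\Delta]\le e^{\lambda\Delta}Q(S)$. ∎

### 4.3 Approximation guarantees

**Theorem 10.** *Let $p\in(0,1]$. There are randomized algorithms, running in time polynomial in the input size and $1/p$, that return at most $k$ seeds with the following guarantees.*

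*(a) If $OPT(9\Delta)\ge p$, then $\mathrm{POV}(S)\ge p/7$.*

*(b) If $OPT(1000\Delta)\ge p$, then $\mathrm{POV}(S)\ge(1-1/e)\,p$.*

*Proof.* For (a), apply Proposition 8 with $r=2$, $\sigma=3p/4$ and $\xi=p/200$. Both terms of the minimum are at least $0.15p$, and $0.145>1/7$.

For (b), first suppose $p\le1/4$. Apply Proposition 8 with $r=200$, $\sigma=p^3/500$ and $\xi=\sigma/3$. Since $p-\sigma\ge0.999p$, the first term is at least

$$\rho p-\rho\sigma+0.99\sigma\ge\rho p+\xi.$$

The second term is

$$\tfrac15\,500^{-0.01}p^{0.03}\ge\tfrac15\cdot0.93\cdot4^{0.97}p\ge0.7p\ge\rho p+\xi.$$

Now suppose $p>1/4$. Let $T$ attain $OPT(1000\Delta)$, and set $\lambda=1/(200\Delta)$. Then

$$\mathbb Ee^{-\lambda f(T)}\le1-p+pe^{-5}\le1-0.993p.$$

Apply Lemma 9 with $\tau=-\ln(1-0.993p)<5$ and $\xi=0.001$. The probability of losing is at most $e^{0.006}(1-0.993p)^\rho$.

The binomial series gives $(1-u)^\rho\le1-\rho u-\rho(1-\rho)u^2/2$ for $u\in[0,1]$. For $p\ge1/4$, it follows that

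$$(1-0.993p)^\rho\le1-\rho p+0.0045p-0.114p^2\le1-\rho p-0.006\le e^{-0.006}(1-\rho p).$$

Hence the probability of losing is at most $1-\rho p$. ∎

With more slack, we match Theorem 1 at every value of $p$. The slack does not depend on $p$.

**Theorem 11.** *Let $p\in(0,1)$, $\epsilon\in(0,1/2]$ and $C=100\epsilon^{-2}\ln(3/\epsilon)$. Suppose $OPT(C\Delta)\ge p$. In randomized time polynomial in the input size, $1/p$, $1/(1-p)$ and $1/\epsilon$, we can find $|S|\le k$ with*

$$\mathrm{POV}(S)\ge1-(1-p)^{1-1/e-\epsilon}.$$

*Proof.* Put $H=-\ln(1-p)$, so that $p\le H\le p/(1-p)$.

Suppose $p\le\epsilon/25$. Apply Proposition 8 with $r=4$, $\sigma=\epsilon p$ and $\xi=\epsilon p/3$. Since $\sqrt{\epsilon p}/5\ge p$, we obtain $\mathrm{POV}(S)\ge\rho(1-\epsilon)p-\epsilon p/3$. Since $\rho(1-\epsilon)(1-p)\ge\rho-2\epsilon/3$, this is at least

$$(\rho-\epsilon)\frac p{1-p}\ge(\rho-\epsilon)H\ge1-e^{-(\rho-\epsilon)H}.$$

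Suppose instead $p>\epsilon/25$, and set $\lambda=\epsilon H/(3\Delta)$. The choice of $C$ ensures $(C\epsilon/3-1)H\ge\ln(3/\epsilon)$. An optimal set $T$ therefore satisfies

$$\mathbb Ee^{-\lambda f(T)}\le e^{-H}\big(1+pe^{-(C\epsilon/3-1)H}\big)\le e^{-H}(1+\epsilon H/3)\le e^{-(1-\epsilon/3)H}.$$

Lemma 9, with $\tau=(1-\epsilon/3)H$ and $\xi=\epsilon H/3$, bounds the probability of losing by $e^{-(\rho-\epsilon)H}$. ∎

## 5 Multiple candidates

Consider a scoring rule with integer scores $s_1\ge\dots\ge s_{\ell+1}$, such as plurality or Borda. Let $m(S,y)$ be the change, in the attacker's favor, of the gap between $c_*$ and its highest-scoring rival. The attack succeeds exactly when $m(S,y)\ge\Delta$, for a threshold $\Delta$ fixed by the initial scores. In this section, POV and $OPT$ are defined with $m$ in place of $f$.

For plurality, [21] proves (1) with the leading constant reduced to $(e-1)/(3e-1)\approx0.24$. We keep the optimal constant.

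**Theorem 12.** *With the slack doubled, Theorems 10 and 11 hold for constructive and destructive control under every scoring rule, with any number of candidates.*

*Proof.* Influencing a voter $v$ transfers a fixed number $w_v\ge0$ of points between $c_*$ and one rival. Use these weights to define $f$. The score of $c_*$ changes by exactly $f(S,y)$. The highest rival score changes in the opposite direction, by an amount between $0$ and $f(S,y)$. Hence $f\le m\le2f$.

A set with $\Pr[m\ge2C\Delta]\ge p$ therefore has $\Pr[f\ge C\Delta]\ge p$. Apply the algorithms of Section 4 to $f$, and note that $f\ge\Delta$ implies $m\ge\Delta$. ∎

Other rules require several thresholds to be met together. Examples are a two-party electoral college with a fixed number of districts, and constructive control under the Copeland rule with a fixed number of candidates.

**Theorem 13.** *Fix $g$. Let $f_1,\dots,f_g$ be nonnegatively weighted counts of influenced voters, with thresholds $\Delta_j>0$. Suppose the attack succeeds exactly when $\{j:f_j(S,y)\ge\Delta_j\}$ belongs to a given upward-closed family. Suppose also that some $k$ seeds succeed with probability at least $p$ when all thresholds are multiplied by $20g^2$. Then, in randomized time polynomial in the input size and $1/p$, we can find $k$ seeds that succeed with probability at least $c_gp$, where $c_g>0$ depends only on $g$.*

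*Proof.* If $k<g$, try all seed sets. Otherwise let $T$ be the benchmark set, with layers as in Lemma 7.

Consider a scenario in which $T$ succeeds, and the indices whose inflated thresholds are met. If some layer has $f_j$-weight at least $\Delta_j$, assign $j$ to the first such layer. This groups the assigned indices into sets $I_1,\dots,I_a$, one per layer used. Let $I_0$ contain the unassigned indices. The number of possible patterns $(I_0,\dots,I_a)$ depends only on $g$, so one pattern has probability $p'=\Omega_g(p)$. Fix it.

Let $J_i$ be the probability that a single node of $T$ meets all the original thresholds in $I_i$. For $j\in I_0$, let $x_j=\Pr[f_j(T)\ge8g\Delta_j]$.

When the pattern occurs and $j\in I_0$, every layer has $f_j$-weight below $\Delta_j$. The unused layers have total weight at least $(20g^2-g)\Delta_j\ge2g(8g+1)\Delta_j$. They can therefore be grouped into $2g$ batches, each of weight at least $8g\Delta_j$.

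Distinct layers are reached by disjoint sets of live edges. The BK inequality [6] bounds the probability that increasing events occur on disjoint edge sets by the product of their probabilities. Thus

$$p'\le J_1\cdots J_a\cdot\min_{j\in I_0}x_j^{2g},$$

where an empty minimum is $1$.

Give $\lfloor k/g\rfloor$ seeds to each group $I_i$ and to each index $j\in I_0$. The set $T$ is a union of $2g$ sets of at most this size. Hence greedy coverage meets the thresholds of $I_i$ with probability at least $J_i/(4g)$. Likewise, one of the $2g$ sets has $f_j\ge4\Delta_j$ with probability at least $x_j/(2g)$. After guessing $x_j$ within a factor of two, Lemma 7 meets threshold $j$ with probability at least $(x_j/(4g))^2/5$.

By Harris's inequality, the union of these seed sets succeeds with probability $\Omega_g(J_1\cdots J_a\prod_{j\in I_0}x_j^2)=\Omega_g(p')$. All $J_i$ and $x_j$ are at least $p'$. We can therefore try all patterns and guesses in polynomial time and keep the best output. ∎

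## 6 Conclusion

Under independent cascades, a constant slack in the margin makes the probability of victory multiplicatively approximable. For a large enough constant, the optimal ratio is $1-1/e$, the same as for expected influence. Computational hardness therefore reduces an attacker's chances by only a constant factor relative to the best chance of a landslide, provided that chance is at least inverse polynomial.

We have not determined the least slack that suffices, and the constant 1000 is not optimized. For a constant ratio with two candidates, Theorems 2 and 10 place the least slack between $e/(e-1)$ and $9$, assuming randomized Gap-ETH.

## A Proofs

In each construction, designated *targets* support $c_1$ and all other nodes support $c_*$. We add isolated voters to give $\Delta$ the stated value. Targets have no outgoing edges, so seeding a target or an isolated voter converts at most one voter.

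The attacker could bypass an unlikely edge by seeding its head. We therefore need a rare event that no single intermediate node is likely to trigger. A critical branching process provides one.

A *tower* of depth $d$ over a target set $X$ has an entry layer of at most $d^2$ nodes, followed by $d$ layers of $M=d^6$ nodes. Each node has an edge of probability $1/M$ to every node of the next layer. Each node of the last layer has an edge of probability $d^{-1/2}$ to every target in $X$.

**Lemma 14.** *Fix $\eta\in(0,1)$. For all sufficiently large $d$ and all $|X|\le d$, the following hold.*

1. *Any $x$ entry nodes reach all of $X$ with probability at least $1-e^{-(2-\eta)x/d}-5/d$.*
2. *They reach some node of $X$ with probability at most $1-e^{-(2+\eta)x/d}+5/d$.*
3. *Any single tower node reaches some node of $X$ with probability at most $|X|/\sqrt d$.*

*Proof.* If a layer has $u$ active nodes, the next has $\mathrm{Bin}(M,1-(1-1/M)^u)$ active nodes. This law is within total variation distance $2u^2/M$ of $\mathrm{Poisson}(u)$.

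Let $Z_i$ be a Galton–Watson process with $\mathrm{Poisson}(1)$ offspring and $Z_0=x$. Then $\mathbb EZ_i^2=x^2+xi$. The layer counts can therefore be coupled with $Z_0,\dots,Z_d$, with failure probability at most $2d(d^4+d^3)/M\le4/d$.

By the theorems of Kolmogorov and Yaglom [3, Section I.9], one ancestor has descendants in generation $d$ with probability $(2+o(1))/d$. Conditioned on this event, their number divided by $d$ converges to an exponential law. Hence one ancestor has at least $d^{3/4}$ descendants in that generation with probability $(2+o(1))/d$.

The $x$ ancestors are independent. Moreover, $d^{3/4}$ active nodes in the last layer miss some target with probability at most $de^{-d^{1/4}}\le1/d$. This proves the first two claims. For the third, the expected number of live paths from a tower node to $X$ is $|X|/\sqrt d$. ∎

We reduce from *gap coverage*. Given a set system and $k$, the task is to distinguish the case where $k$ sets cover all elements from the case where any $k$ sets cover at most a $\rho+\eta$ fraction. For every fixed small $\eta>0$, this is NP-hard [10]. Under randomized Gap-ETH, it has no randomized algorithm with running time $F(k)$ times a polynomial, for any function $F$ [8, 18]. Duplicating all elements equally preserves the gap.

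**Proof of Theorem 1.** Put $H=-\ln(1-p)$. Choose $\eta>0$ with

$$(\rho+\eta)\frac{2+\eta}{2-2\eta}<\rho+\epsilon.$$

Duplicate elements until their number $N$ is at least $k^5$ and sufficiently large. Let $\Delta=k+1$ and $d=\lfloor(2-2\eta)N/H\rfloor$. Build one tower over $\lceil C\Delta\rceil$ targets, using the elements as its entry layer. For each set, add a node with edges of probability one to its elements.

If a cover exists, seeding its set nodes reaches all targets with probability at least $1-e^{-(2-\eta)N/d}-5/d\ge p$.

In the other case, consider any $k$ seeds. Since $\Delta>k$, they can win only by reaching a target through the tower. The seeded set nodes activate at most $(\rho+\eta)N$ entry nodes. Lemma 14 bounds the probability of victory by

$$1-e^{-(2+\eta)(\rho+\eta)N/d}+\frac5d+\frac{k\lceil C\Delta\rceil}{\sqrt d}.$$

For large $N$, this is at most $1-e^{-(\rho+\epsilon)H}$. ∎

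**Proof of Theorem 2.** Choose $\eta>0$ with $\rho+\eta<1/C$. Duplicate elements until their number $N$ satisfies $(\rho+\eta)N+Bk<\lfloor N/C\rfloor$. The elements are the targets, and $\Delta=\lfloor N/C\rfloor$.

Choose $q\in(0,1/4]$, depending only on $k,B,c$, such that $(4qBk)^{k+1}\le cq^k/2$. Put $p=q^k$. For each set $X$, build a separate tower over $X$ with $\lceil qd\rceil$ entry nodes. Add a root with edges of probability one to these entry nodes.

Say that a tower *fires* if a target is reached through it. Take $d$ to be a sufficiently large polynomial in $N$, $Bk$ and $1/q$. By Lemma 14 with parameter $1/2$, a seeded root reaches all of its set with probability at least $q$. A tower fires with probability at most $4q$, wherever the $Bk$ seeds are placed. Different towers fire independently.

If a cover exists, seeding its roots gives $OPT(C\Delta)\ge p$. Otherwise a victory requires more than $k$ towers to fire. At most $Bk$ towers or their roots contain seeds, so this has probability at most $(4qBk)^{k+1}\le cp/2$.

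Running the supposed algorithm and estimating the POV of its output would therefore decide gap coverage in time $F(k)$ times a polynomial. ∎

**Proof of Theorem 3.** The hypothesis [20] states that for every $\eta>0$ there is $\delta\in(0,1/2]$ for which the following task is NP-hard. Given a $D$-regular graph on $N$ vertices and $k=\delta N$, distinguish between two cases:

- some $k$-set has at most $\eta kD$ outgoing edges;
- every $k$-set has at least $(1-\eta)kD$ outgoing edges.

Assume $c\le1$ and $k\ge2$. Choose $\eta<c/(48C)$ and $p=\delta/2$. Let $K=\lceil4C(k+1)\rceil$ and $\Delta=\lfloor KD/(2C)\rfloor$.

For each oriented edge $(u,v)$, create $K$ private targets with incoming edges from $u$. There is one scenario per vertex $v$. Its live edges are exactly those into the targets of oriented edges ending at $v$. If $\deg_S(v)$ counts the edges from $v$ to seeded vertices, then

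$$K\deg_S(v)\le f(S,v)\le K\deg_S(v)+k.$$

In the first case, let $T$ be the non-expanding set. At least half of its vertices have $\deg_T(v)\ge D/2$, so $OPT(C\Delta)\ge p$.

In the second case, every $k$-set spans at most $\eta kD/2$ edges. A random half of a $2k$-set contains any given edge of that set with probability at least $1/6$. Hence every $2k$-set spans at most $3\eta kD$ edges. It follows that $\sum_{v\in W}\deg_S(v)\le6\eta kD$ whenever $|S|,|W|\le k$.

A winning scenario $v$ needs $\deg_S(v)\ge D/(4C)$. Thus any set of at most $k$ winning scenarios has size at most $24C\eta k<k$. This bounds the total number of winning scenarios, so $OPT(\Delta)\le24C\eta\delta<cp$. ∎
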